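# What the Zero-Temperature Entropy Measures in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature entropy $\mathrm H^0$ of a replica ansatz is commonly used to judge its accuracy. We make this test quantitative for least-square reconstruction over a dithered grid of step $\delta$, with a general rotationally invariant sampling matrix. For the quadratic penalty, the grid raises the mean square error (MSE) by at least $\delta^2e^{-2\mathrm H^0}/(2\pi e)$, and by at most $e^{-2\mathrm H^0}$ times the amount predicted under replica symmetry (RS). The rise of the objective function is determined to within the factor $\pi e/6$. Corresponding bounds hold for the amplitudes on a data-dependent support, such as that of the LASSO or the zero-norm scheme. The main step is a comparison theorem for lattices: in large dimension, stretching a randomly rotated cubic lattice at fixed volume never makes it a worse quantizer. The proofs do not use the replica method.

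## I. Introduction

Let a source $x\in\mathbb R^n$ be observed through $y=Ax+z$, where $A$ is a $k\times n$ random matrix and $z$ is Gaussian noise. A regularized least-square scheme minimizes
$$\mathcal E(v)=\frac1{2\lambda}\|y-Av\|^2+u(v)\tag{1}$$
over vectors with entries in a given alphabet. Bereyhi, Müller and Schulz-Baldes [1] predicted the distortion of such schemes under RS and under replica symmetry breaking. They compared the predictions through the zero-temperature entropy $\mathrm H^0$. The true entropy vanishes, so the ansatz whose $\mathrm H^0$ is less negative is taken to be more accurate.

This reasoning presupposes a discrete alphabet, whereas the schemes of interest are real-valued. For the linear scheme $u(v)=\|v\|^2/2$ over $\mathbb R^n$, RS gives the exact MSE. Yet $\mathrm H^0<0$, unless the limiting spectrum of $A^{\mathsf T}A$ is a single point. RS also returns this same $\mathrm H^0$ on a dithered grid of any step. What, then, does the number measure?

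We show that $e^{-2\mathrm H^0}$ is, up to explicit factors, the gain with which the scheme amplifies quantization noise.

### Entropy Test and Lattice Quantization

Negative entropy has signalled the failure of RS since [3]. For rotationally invariant matrices, it was expressed through the R-transform in [4], and the test was carried over to estimation in [1], [2]. We know of no earlier bound that converts $\mathrm H^0$ into an error in the distortion. A variational formula for orthogonally invariant spin glasses was obtained recently in [5]. It concerns binary spins in deterministic fields, and we do not use it.

Minimizing a quadratic form $K$ over a shifted copy of $\mathbb Z^n$ is a closest vector problem. Its mean cost per dimension is at least the sphere bound $G/(2\pi e)$, where $G=(\det K)^{1/n}$. This bound was applied to vector precoding in [7]. Suitable lattices attain it asymptotically [6], [8], but those results concern other ensembles.

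In the opposite direction, the nearest-plane algorithm [9] attains one twelfth of the arithmetic mean of the Cholesky pivots of $K$, which is at least $G/12$. For stable lattices, [10] bounds the cost in terms of the slicing constant, which is bounded by [11]. That argument would give $G/12$ under the conjecture that cubes maximize the isotropic constant among symmetric convex bodies.

### Contributions and Organization

We prove the asymptotic bound $G/12$ unconditionally for $K$ with Haar eigenvectors and any spectrum bounded away from zero and infinity. We also prove that the RS value of the cost is a lower bound, and that the sphere bound is attained under strong stretching. For the linear scheme, the excess objective $\Delta E$ and excess MSE $\Delta D$ caused by the grid then satisfy, asymptotically,
$$\max\Big\{1,\frac6{\pi e}e^{-2\mathrm H^0}\Big\}\le\frac{\Delta E}{\Delta E^{\rm RS}}\le e^{-2\mathrm H^0},\qquad \frac{\delta^2e^{-2\mathrm H^0}}{2\pi e}\le\Delta D\le e^{-2\mathrm H^0}\Delta D^{\rm RS}.\tag{2}$$

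The proof combines integration by parts over rotations, the statistical tilt symmetry of disordered systems [12], and Talagrand's positivity principle [13]. Section II gives the model and the RS prediction. Sections III and IV treat the lattice problem, and Section V returns to reconstruction.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on vectors entrywise. For vectors sorted increasingly, the majorization $x'\prec x$ means that $\sum_{i\le j}x'_i\ge\sum_{i\le j}x_i$ for all $j$, with equal totals. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

## II. Problem Formulation

We make the following assumptions.

(a) The source is i.i.d. with finite second moment, and $z\sim\mathcal N(0,\lambda_0I)$ with $\lambda_0\ge0$.

(b) $J=A^{\mathsf T}A=UDU^{\mathsf T}$, where $U$ is Haar orthogonal and independent of the diagonal matrix $D$. The empirical law of $D$ converges in probability to a deterministic law $\mathrm F_J$. Moreover, $\sup_n\mathsf E\|J\|^2<\infty$, and $\Pr(\|J\|>C_0)\to0$ for some $C_0$.

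(c) The compression rate $n/k$ tends to $\mathsf r$.

(d) A dither $t$, uniform on $[0,1)^n$, is known to the reconstructor. The variables $x,A,z,t$ are independent.

For the linear scheme, let $\hat x$ minimize (1) over $\mathbb R^n$, and let $\hat x_\delta$ minimize it over $\delta(\mathbb Z^n+t)$. Define
$$\Delta E=\frac1n\mathsf E\big[\mathcal E(\hat x_\delta)-\mathcal E(\hat x)\big],\qquad \Delta D=\frac1n\mathsf E\big[\|\hat x_\delta-x\|^2-\|\hat x-x\|^2\big].$$

**Definition.** For $\mu\sim\mathrm F_J$ and $s>0$, put
$$m_j(s)=\mathsf E(\mu+s)^{-j},\qquad G(s)=e^{\mathsf E\log(\mu+s)},\qquad\alpha=\Pr(\mu>0).$$
The R-transform of $\mathrm F_J$ satisfies $\mathrm R(-m_1(s))=1/m_1(s)-s$, and hence $\mathrm R'(-m_1)=1/m_1^2-1/m_2$. The zero-temperature entropy associated with the replica parameter $\chi=\lambda\omega$ is, in the real-valued normalization (cf. [2], [4]),
$$\mathrm H^0=\frac12\Big[\omega\,\mathrm R(-\omega)-\int_0^\omega\mathrm R(-w)\,dw\Big].\tag{3}$$

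The RS ansatz of [1] replaces (1) by the scalar objective $(x+fz-v)^2/(2\xi)+u(v)$, with $z$ standard Gaussian. Its minimizer $v$ and its parameters are linked by
$$\xi=\frac\lambda{\mathrm R},\qquad f^2=\frac{\lambda_0\mathrm R+(q-\lambda_0\omega)\mathrm R'}{\mathrm R^2},\qquad \chi=\frac\xi f\mathsf E(v-x)z,\qquad q=\mathsf E(v-x)^2,$$
where $\mathrm R$ and $\mathrm R'$ are evaluated at $-\omega$. We include the dither in these expectations.

On the grid, $v$ equals $(x+fz)/(1+\xi)$ plus an independent uniform error of variance $\delta^2/12$. Thus $\chi=\xi/(1+\xi)$, which is solved by $\omega=m_1(\lambda)$ for every $\delta$. With all moments taken at $s=\lambda$, we get
$$q=\lambda^2m_2\,\mathsf Ex^2+\lambda_0(m_1-\lambda m_2)+\frac{\delta^2m_2}{12m_1^2}.$$
The first two terms are the true limiting MSE of $\hat x=(J+\lambda I)^{-1}A^{\mathsf T}y$. The RS predictions are therefore
$$\Delta D^{\rm RS}=\frac{\delta^2m_2}{12m_1^2},\qquad\Delta E^{\rm RS}=\frac{\delta^2}{24\lambda m_1},\tag{4}$$
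where the second is the mean amount by which the grid raises the scalar minimum.

Integrating (3) by parts and substituting $w=m_1(s)$ gives
$$-2\mathrm H^0=\int_\lambda^\infty\Big(\frac{m_2}{m_1}-m_1\Big)ds=\log\big(m_1(\lambda)G(\lambda)\big).\tag{5}$$
So $e^{-2\mathrm H^0}$ is the ratio of the geometric to the harmonic mean of $\mu+\lambda$. From here on, (3) and (4) serve only as definitions.

## III. Statistical Mechanical Approach

For a positive definite $n\times n$ matrix $K$, let
$$F_K(t)=\min_{\eta\in\mathbb Z^n-t}\eta^{\mathsf T}K\eta.$$
For uniform $t$, the minimizer $\eta$ is uniform on the Voronoi cell, a symmetric convex body of volume one. Put
$$\Sigma_K=\mathsf E_t\,\eta\eta^{\mathsf T},\qquad g_K=\frac1n\operatorname{tr}K\Sigma_K,\qquad\sigma_K^2=\frac1n\operatorname{tr}\Sigma_K.$$
Using the minimizer for $K$ as a candidate for $K'$ gives
$$g_{K'}\le g_K+\tfrac1n\operatorname{tr}(K'-K)\Sigma_K.\tag{6}$$
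The differential entropy of $\eta$ is zero, so $\det(2\pi e\Sigma_K)\ge1$. The inequality of arithmetic and geometric means then gives the sphere bound
$$g_K\ge(\det K)^{1/n}/(2\pi e).\tag{7}$$

**Lemma 1.** *Let $\kappa^{-1}I\preceq K\preceq\kappa I$. For $s>0$ and every orthogonal projector $\Pi$ of rank $\ell\ge1$,*
$$\Pr\nolimits_t\big(F_K\le n(g_K-s)\big)\le e^{-32ns^2/\|K\|^2},\qquad\operatorname{tr}\Pi\Sigma_K\le C_\kappa\sqrt{n\ell\log(en/\ell)}.$$

*Proof.* As a function of $t_j$, $F_K$ has period one and $F_K-K_{jj}t_j^2$ is concave. Expanding at a minimum shows that its oscillation is at most $\|K\|/4$. The first claim is McDiarmid's inequality.

We have $\|\eta\|^2\le\kappa^2n/4$, so $F_K$ is $C\sqrt n$-Lipschitz. For $w=\kappa^{-1}K^{-1}\Pi\eta$,
$$F_K(t+w)\le(\eta-w)^{\mathsf T}K(\eta-w)\le F_K(t)-\kappa^{-1}\|\Pi\eta\|^2.$$
This $w$ lies in a fixed $\ell$-dimensional ball of radius $C\sqrt n$. The ball has a $\sqrt\ell$-net with at most $(C\sqrt{n/\ell})^\ell$ points. Applying the first claim at every net point bounds $\mathsf E_t\sup_w[ng_K-F_K(t+w)]$ by $C\sqrt{n\ell\log(en/\ell)}$. ∎

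For $d\in[\kappa^{-1},\kappa]^n$, let $g(d)$ and $\sigma^2(d)$ be the averages of $g_K$ and $\sigma_K^2$ over $K=U\operatorname{diag}(d)U^{\mathsf T}$. Consider the spin glass with microstates in $\Lambda=U^{\mathsf T}(\mathbb Z^n-t)$, whose Hamiltonian and free energy are
$$\mathcal H(w)=\frac12\sum_id_iw_i^2,\qquad\Psi(d)=-\mathsf E\log\sum_{w\in\Lambda}e^{-\mathcal H(w)}.$$
Write $\langle\cdot\rangle_0$ for its Gibbs average. The set $\Lambda$ contains a point of norm at most $\sqrt n/2$, and $\sum_\Lambda e^{-c\|w\|^2}\le(1+\sqrt{\pi/c})^n$. Hence, for $\beta\ge1$,
$$\Big|g(d)-\frac{2\Psi(\beta d)}{\beta n}\Big|\le\frac{C_\kappa}\beta,\qquad\big\langle e^{\|w\|^2/(4\kappa)}\big\rangle_0\le e^{C_\kappa n}.\tag{8}$$

Suppose that $d$ equals $a$ on a set $I$ and $b\ge a$ on a disjoint set $I'$, both of size $N$. Put $\mathbf p=w_I/\sqrt N$ and $\mathbf q=w_{I'}/\sqrt N$. Let $h$ be a bounded $C^1$ function with bounded gradient, and let $\langle\cdot\rangle$ be the Gibbs average for $\mathcal H-h(\mathbf p)$. Subscripts $1,2$ denote independent Gibbs samples. Set
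$$P=\mathsf E\langle\|\mathbf p\|^2\rangle,\qquad Q=\mathsf E\langle\|\mathbf q\|^2\rangle.$$

**Lemma 2.** *We have*
$$aP-bQ=\frac{a(b-a)}2\,\mathsf E\big\langle(\mathbf p_1\cdot\mathbf p_2)\|\mathbf q_1-\mathbf q_2\|^2\big\rangle+O(\epsilon_h),\tag{9}$$
*where the implied constant depends only on $\kappa$, and*
$$\epsilon_h=\frac1N\mathsf E\big\langle\|\mathbf p_1\|(\|\mathbf q_1\|^2+\|\mathbf q_2\|^2)(\|\nabla h(\mathbf p_1)\|+\|\nabla h(\mathbf p_2)\|)\big\rangle.$$
*If $h=0$, then, with the covariance taken under the Gibbs measure,*
$$b^2Q-a^2P\ge\frac{ab(b-a)}2\,\mathsf E\operatorname{Cov}(\|\mathbf p\|^2,\|\mathbf q\|^2).\tag{10}$$

*Proof.* The law of $\Lambda$ is invariant under translations and rotations. Let the vector field $V$ generate such a motion. Differentiating along the motion gives, for every polynomial $\phi$,
$$\mathsf E\langle V\phi\rangle=\mathsf E\operatorname{Cov}\big(\phi,V(\mathcal H-h)\big).$$
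The Gaussian decay of the weights justifies the differentiation. Define
$$W_0=\mathsf E\langle\|\mathbf p_1\|^2\|\mathbf q_1\|^2\rangle,\qquad W_1=\mathsf E\langle(\mathbf p_1\cdot\mathbf p_2)\|\mathbf q_1\|^2\rangle,$$
$$W_2=\mathsf E\langle\|\mathbf p_1\|^2(\mathbf q_1\cdot\mathbf q_2)\rangle,\qquad W_3=\mathsf E\langle(\mathbf p_1\cdot\mathbf p_2)(\mathbf q_1\cdot\mathbf q_2)\rangle.$$
Take for $(V,\phi)$ the three pairs
$$(\partial_j,\ w_j\|\mathbf p\|^2),\qquad(\partial_i,\ w_i\|\mathbf q\|^2),\qquad(w_i\partial_j-w_j\partial_i,\ w_iw_j),$$
and average over $i\in I$ and $j\in I'$. We obtain, respectively,
$$P=b(W_0-W_2),\qquad Q=a(W_0-W_1)+O(\epsilon_h),\qquad P-Q=(b-a)(W_0-W_3)+O(\epsilon_h).$$
The last two identities give $aP-bQ=a(b-a)(W_1-W_3)+O(\epsilon_h)$. Symmetrizing in the two samples yields (9).

For $h=0$, the three identities give $b^2Q-a^2P=ab(b-a)(W_0-W_1-W_2+W_3)$. By symmetry, the last bracket equals
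$$\tfrac14\mathsf E\big\langle\|\mathbf p_1-\mathbf p_2\|^2\|\mathbf q_1-\mathbf q_2\|^2\big\rangle+\tfrac12\mathsf E\operatorname{Cov}(\|\mathbf p\|^2,\|\mathbf q\|^2),$$
which proves (10). ∎

The main term in (9) is nonnegative if the overlap $\mathbf p_1\cdot\mathbf p_2$ is. The following result lets us arrange this at a bounded cost in free energy.

**Positivity principle** (Talagrand, in the form given by Panchenko [13]). *On the unit sphere of a Euclidean space, let*
$$Y(\zeta)=\gamma\sum_{l\ge1}2^{-l}X_l\sum_{i_1,\dots,i_l}Z_{i_1\dots i_l}\zeta_{i_1}\cdots\zeta_{i_l},$$
*where the $X_l$ are uniform on $[0,1]$, the $Z$'s are standard Gaussian, and all are independent. For each $\varepsilon>0$ there is a $\gamma$ with the following property. In every dimension and for every probability measure $\nu$ on the sphere, the measure $\nu_Y\propto e^Y\nu$ satisfies $\mathsf E\,\nu_Y^{\otimes2}(\zeta_1\cdot\zeta_2\le-\varepsilon)\le\varepsilon$.*

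**Lemma 3.** *Fix $\kappa$ and an integer $B\ge2$, and let $N=\lfloor n/B\rfloor$. Obtain $d'$ from $d$ by replacing the values $a,b$ on $I,I'$ with $a',b'$, where $a\le a'\le b'\le b$. Uniformly in these data:*

1. *if $a'b'=ab$, then $g(d)\le g(d')+o(1)$;*
2. *if $1/a'+1/b'=1/a+1/b$, then $g(d)\ge g(d')-o(1)$.*

*Proof.* Both hypotheses are invariant under scaling. By (8), it suffices to prove the claims with $\Psi/n$ in place of $g$, for every $\kappa$.

*Part 1.* Fix $\varepsilon\in(0,1)$ and take the corresponding $Y$, independent of $\Lambda$. Set
$$h(\mathbf p)=Y(\zeta(\mathbf p)),\qquad\zeta(\mathbf p)=\frac{(\mathbf p,\varepsilon)}{\sqrt{\|\mathbf p\|^2+\varepsilon^2}}.$$
The field $Y$ is almost surely smooth on the sphere, and $\zeta$ is $1/\varepsilon$-Lipschitz. Thus Lemma 2 applies given $Y$, and we then average over $Y$.

Given the $X_l$, each $h(\mathbf p)$ is centered Gaussian with variance at most $\gamma^2$. By Jensen's inequality, the perturbed free energy $\Psi_h$ differs from $\Psi$ by at most $\gamma^2/2$. For fixed $\mathbf p$, all moments of $\|\nabla h(\mathbf p)\|/\sqrt N$ are bounded uniformly in $\mathbf p$ and $N$.

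For $\phi\ge0$ we have $\langle\phi\rangle\le\langle\phi e^h\rangle_0\langle e^{-h}\rangle_0$. Hölder's inequality and (8) therefore give $\epsilon_h\le C_\varepsilon N^{-1/2}$. They also show that the region $\|w\|^2>Cn$ contributes $o(1)$ to every moment of $\|w\|^2/n$, for a suitable $C$ depending only on $\kappa$. Up to $o(1)$, the moments of $\|\mathbf p\|$ and $\|\mathbf q\|$ are thus bounded independently of $\varepsilon$.

Apply the positivity principle, given $\Lambda$, to the image under $\zeta$ of the unperturbed Gibbs measure. Outside an event of mean Gibbs probability at most $\varepsilon$,
$$\mathbf p_1\cdot\mathbf p_2\ge-\varepsilon^2-\varepsilon\sqrt{(\|\mathbf p_1\|^2+1)(\|\mathbf p_2\|^2+1)}.$$
By (9) and the Cauchy–Schwarz inequality, $aP-bQ\ge-C\sqrt\varepsilon-o(1)$, with $C$ independent of $\varepsilon$.

Now move from $(a,b)$ to $(a',b')$ along $\dot a=a$, $\dot b=-b$. This takes bounded time, and
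$$\dot\Psi_h=\frac N2(aP-bQ)\ge-N\big(C\sqrt\varepsilon+o(1)\big).$$
Integrate, let $n\to\infty$, and then let $\varepsilon\downarrow0$.

*Part 2.* Take $h=0$. Let $\bar\Psi(a,b)$ be the average of $\Psi(a-\theta,b)$ over $\theta\in[0,\theta_0]$, where $\theta_0=N^{-1/3}$. Then $|\bar\Psi-\Psi|\le CN\theta_0$.

Since $\partial_aP=-\frac N2\mathsf E\operatorname{Var}\|\mathbf p\|^2$ and $P$ is bounded, the average of $\mathsf E\operatorname{Var}\|\mathbf p\|^2$ over $\theta$ is at most $C/(N\theta_0)$. Move along $\dot a=a^2$, $\dot b=-b^2$. The derivative of $\bar\Psi$ is the average of $\frac N2(a^2P-b^2Q)$. By (10), it is at most
$$CN\big(\theta_0+(N\theta_0)^{-1/2}\big)=o(n).$$
Integration finishes the proof. ∎

## IV. Main Results

**Proposition 1 (Comparison of Spectra).** *For every $\kappa$ there is a sequence $\varepsilon_n\to0$ such that, for all $d,d'\in[\kappa^{-1},\kappa]^n$,*
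$$\log d'\prec\log d\ \Longrightarrow\ g(d)\le g(d')+\varepsilon_n,$$
$$1/d'\prec1/d\ \Longrightarrow\ g(d)\ge g(d')-\varepsilon_n.$$

*Proof.* Let $\psi$ be the logarithm or the reciprocal. Since $g$ is symmetric, we may sort $\psi(d)$ and $\psi(d')$ increasingly. Fix $B$ and put $N=\lfloor n/B\rfloor$.

In both vectors, replace each of the first $B$ blocks of length $N$ by its mean. Set the remaining entries, of which there are fewer than $B$, to $\psi(1)$. Raise the last block mean of $\psi(d)$ by $O(B/N)$ so that the totals agree.

The two vectors of block means are still ordered by majorization. Up to order, one is therefore reached from the other by at most $B-1$ transfers, each moving two entries towards each other at fixed sum [15, Ch. 2]. Lemma 3 applies to each transfer. This proves the claim for the modified vectors.

At most $C\sqrt B$ blocks have oscillation above $B^{-1/2}$. For large $n$, the modification thus changes $K$ by a matrix of norm at most $CB^{-1/2}$, plus one of bounded norm and rank at most $CnB^{-1/2}$. By Lemma 1 and (6), used in both directions, it changes $g$ by at most $C_\kappa B^{-1/5}$. Let $n\to\infty$ and then $B\to\infty$. ∎

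### A. General Spectra

For a vector $d$, let $G(d)$ be its geometric mean and let $m_j(d)=\frac1n\sum_id_i^{-j}$.

**Proposition 2.** *Uniformly for $d\in[\kappa^{-1},\kappa]^n$, and up to additive terms $o(1)$,*
$$\max\Big\{\frac1{12m_1},\frac G{2\pi e}\Big\}\le g(d)\le\frac G{12},\qquad m_1\,g(d)\le\sigma^2(d)\le\frac{m_2}{m_1}\,g(d).\tag{11}$$

*Proof.* A constant vector with entries $c$ has $g=c/12$. Apply Proposition 1 with $c=G$ and with $c=1/m_1$. Together with (7), this gives the first chain.

For $s>0$, the ratio $(d_i+s)/d_i$ decreases with $d_i$. Two increasing vectors with equal totals that cross only once are ordered by majorization. Hence
$$\log\frac{d+s}{G(d+s)}\prec\log\frac d{G(d)},\qquad\frac{(d+s)^{-1}}{m_1(d+s)}\prec\frac{d^{-1}}{m_1(d)}.$$
Since $g$ is homogeneous of degree one, Proposition 1 shows that $g/G$ increases and $g\,m_1$ decreases under the shift, up to $o(1)$.

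At $s=0$, the logarithmic derivatives of $G(d+s)$ and $1/m_1(d+s)$ are $m_1$ and $m_2/m_1$. For fixed $0<s<1/(2\kappa)$, we conclude that
$$\begin{aligned}\frac{g(d+s)-g(d)}s&\ge m_1g(d)-Cs-o(1),\\ \frac{g(d)-g(d-s)}s&\le\frac{m_2}{m_1}g(d)+Cs+o(1).\end{aligned}\tag{12}$$
By (6), $\sigma^2(d)$ lies between these two difference quotients. Let $n\to\infty$ and then $s\downarrow0$. ∎

### B. Strongly Stretched Lattices

The next proof combines a second-moment bound with concentration, a device due to Frieze [14]. We need one estimate. If $\Pi$ is a projector of rank $\ell$ and $\theta$ is uniform on the unit sphere, then for $\tau>0$,
$$\mathsf E\,e^{-\tau\|\Pi\theta\|^2}\le(1+2\tau/n)^{-\ell/2}.\tag{13}$$
Indeed, the right side is the same expectation for a vector distributed as $\mathcal N(0,I/n)$, and Jensen's inequality applies to its squared length.

**Proposition 3.** *Let $0<\alpha<1$, and let $L$ exceed a constant depending on $\alpha$. Suppose that $d$ takes two values whose ratio tends to $L$, and that the larger has multiplicity $\alpha n+o(n)$. Then*
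$$\limsup_{n\to\infty}\frac{g(d)}{G(d)}\le\frac1{2\pi e}+\frac1L.$$

*Proof.* The estimates below are locally uniform in $\alpha$ and $L$, so we use these letters for their values at dimension $n$. Normalize $G=1$. The eigenvalues of $K$ are then $L^{1-\alpha}$ and $L^{-\alpha}$.

Let $\mathcal B=\{\eta:\eta^{\mathsf T}K\eta\le\varrho n\}$ have volume one, so that $\varrho\to1/(2\pi e)$. Let $X$ count the points of $\mathbb Z^n-t$ in $\mathcal B$. Then $\mathsf E_tX=1$. By the parallelogram law,
$$\mathsf E_tX^2=\sum_{v\in\mathbb Z^n}\operatorname{vol}\big(\mathcal B\cap(\mathcal B+v)\big)\le\sum_{v\in\mathbb Z^n}\varphi(v),\qquad\varphi(v)=\Big(1-\frac{v^{\mathsf T}Kv}{4\varrho n}\Big)_+^{n/2}.$$

Write $\bar\varphi(s)=\mathsf E_U\varphi(v)$ for $\|v\|^2=sn$. This function is nonincreasing. As $4\varrho\le1$, it vanishes for $s\ge L^\alpha$, and (13) gives
$$\bar\varphi(s)\le(1+L^{1-\alpha}s)^{-\alpha n/2}.\tag{14}$$
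Moreover, $\int_{\mathbb R^n}\varphi=\int_0^2nr^{n-1}(1-r^2/4)^{n/2}dr\le2n$. Dividing by the volume of the ball of radius $\sqrt{sn}$ gives
$$\bar\varphi(s)\le Cn^{3/2}(2\pi es)^{-n/2}.\tag{15}$$

Let $M(s)$ count the integer points with $\|v\|^2=sn$, and put $\vartheta(\tau)=\sum_{j\in\mathbb Z}e^{-\tau j^2}$. Then $M(s)\le e^{\tau sn}\vartheta(\tau)^n$ for all $\tau>0$, and $\vartheta(\tau)\le1+3e^{-\tau}$ for $\tau\ge1$. Choosing $\tau=1/(2s)$ and applying Poisson summation gives
$$M(s)\le(2\pi es)^{n/2}\vartheta(2\pi^2s)^n.\tag{16}$$
Put $s_1=\alpha(1-\alpha)/10$. We bound $M(s)\bar\varphi(s)$ in three ranges.

- For $s\le s_1$, take $\tau=4\log L$. The inequality $\tau s\le\frac\alpha2\log(1+L^{1-\alpha}s)$ holds at $0$ and, for large $L$, at $s_1$. By concavity it holds in between. Thus (14) gives $M\bar\varphi\le e^{3nL^{-4}}$.
- For $s_1\le s\le cL^\alpha$, (14) and (16) give $M\bar\varphi\le\big(C(s/L^\alpha)^{1-\alpha}\big)^{n/2}\le1$, if $c=c(\alpha)$ is small.
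- For $s\ge cL^\alpha$ and large $L$, (15) and (16) give $M\bar\varphi\le Cn^{3/2}e^{3nL^{-4}}$.

At most $L^\alpha n+1$ values of $s$ contribute. By Markov's inequality, outside a set of $U$ of probability $1/n$,
$$\Pr\nolimits_t(F_K\le\varrho n)\ge\frac1{\mathsf E_tX^2}\ge e^{-3nL^{-4}-o(n)}.$$
Lemma 1, with $\|K\|\le L$, now forces $g_K\le\varrho+1/L$ for large $n$. On the exceptional set, $g_K\le L/4$. ∎

## V. Least-Square Reconstruction Schemes

### A. Linear Scheme

**Proposition 4.** *Under the assumptions of Section II, and for all $\lambda,\delta>0$, every limit point of $(\Delta E,\Delta D)$ as $n\to\infty$ satisfies (2). If $0<\alpha<1$, then as $\lambda\downarrow0$, uniformly over these limit points,*
$$\frac{\Delta E}{\Delta E^{\rm RS}}\sim\frac6{\pi e}e^{-2\mathrm H^0},\qquad\Delta D\sim\frac{\delta^2}{2\pi e}e^{-2\mathrm H^0}.\tag{17}$$

*Proof.* With $K=J+\lambda I$,
$$\mathcal E(v)=\mathcal E(\hat x)+\frac1{2\lambda}(v-\hat x)^{\mathsf T}K(v-\hat x).$$
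Given $(A,x,z)$, the vector $\hat x/\delta-t$ is uniform modulo $\mathbb Z^n$. Hence $\hat x_\delta=\hat x+\delta\eta$, where $\eta$ is uniform on the Voronoi cell and has conditional mean zero. It follows that
$$\Delta E=\frac{\delta^2}{2\lambda}\mathsf Eg_K,\qquad\Delta D=\delta^2\,\mathsf E\sigma_K^2.\tag{18}$$
Both $g_K$ and $\sigma_K^2$ are at most $C(1+\|J\|)$, so the event $\|J\|>C_0$ is negligible. Condition on $D$, and let $d$ be the spectrum of $K$. Proposition 2, together with (4) and (5), gives (2).

For (17), replace the largest $\lfloor\alpha n\rfloor$ entries of $d$ by their geometric mean, and the others by theirs. This keeps $G$ fixed and, by Proposition 1, does not decrease $g$ asymptotically. The ratio of the two values tends to
$$L=\exp\mathsf E\big[\log(1+\mu/\lambda)\,\big|\,\mu>0\big],$$
which diverges as $\lambda\downarrow0$. Proposition 3 and (7) give the first relation in (17).

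Next, fix $\varepsilon\in(0,1)$. By (6), (7) and the bound just obtained,
$$\varepsilon\lambda\,\sigma^2(d)\le g(d)-g(d-\varepsilon\lambda)\le\frac{G(\lambda)-G(\lambda-\varepsilon\lambda)}{2\pi e}+\frac{G(\lambda)}L+o(1).$$
Since $(\log G)'=m_1$, the numerator is at most $\varepsilon\lambda m_1(\lambda)G(\lambda)/(1-\varepsilon)$. Also, $\lambda m_1(\lambda)\ge1-\alpha$. Therefore
$$\sigma^2(d)\le e^{-2\mathrm H^0}\Big[\frac1{2\pi e(1-\varepsilon)}+\frac1{\varepsilon(1-\alpha)L}\Big]+o(1).$$
Let $n\to\infty$, then $\lambda\downarrow0$, then $\varepsilon\downarrow0$. The matching lower bound is in (2). ∎

The upper bounds in (2) are equalities for orthogonal $A$. With (17), this shows that none of the constants in (2) can be improved.

### B. LASSO and Zero-Norm Schemes

Let $\hat x$ now be any reconstruction computed from $(A,y)$, with support $S$ and density $\rho=|S|/n$. We keep the support and quantize the amplitudes. That is, $\hat x_\delta$ minimizes $\|A(v-\hat x)\|^2/(2\lambda)$ over vectors supported on $S$ with $v_j\in\delta(\mathbb Z+t_j)$ for $j\in S$.

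For the zero-norm scheme, this expression is exactly the increase of (1). For the LASSO, it is the increase when $|v_j|$ is replaced by $\operatorname{sign}(\hat x_j)v_j$. We do not treat re-optimization of the support.

Let $\Delta E$ be this minimum divided by $n$, and let $\Delta D$ be the excess MSE. Here both are averaged over the dither only. For $0<\rho<\alpha$, let $\omega$ solve
$$\omega\,\mathrm R(-\omega)=\rho.\tag{19}$$
There is a unique solution of the form $m_1(s)$ with $s>0$, because the left side then equals $\mathsf E[\mu/(\mu+s)]$. Put $\xi=\lambda/\mathrm R(-\omega)$ and $\Gamma=e^{-2\mathrm H^0/\rho}$, with $\mathrm H^0$ given by (3).

Equation (19) is the RS equation $\chi=\rho\xi$ of the LASSO. For the zero-norm scheme, RS adds a positive term from the jump of the hard threshold. At equal density, its entropy is therefore at most the value used here.

**Proposition 5.** *Fix $\lambda,\delta>0$ and $0<\rho_1<\rho_2<\alpha$. With probability tending to one, the following hold up to additive terms $o(1)$, simultaneously for all supports with $\rho\in[\rho_1,\rho_2]$:*
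$$\frac{\rho\delta^2}{24\xi}\max\Big\{1,\frac{6\Gamma}{\pi e}\Big\}\le\Delta E\le\frac{\rho\delta^2\Gamma}{24\xi},\qquad\frac{\rho\delta^2\Gamma}{2\pi e}\le\Delta D\le\frac{\rho\delta^2\Gamma}{12\,\big(1-\omega^2\mathrm R'(-\omega)/\rho\big)}.$$

*Proof.* By conditioning, we may take $D$ deterministic, with norm at most $C_0$. Let $J_S$ be the principal submatrix of $J$ on $S$. As in (18),
$$\Delta E=\frac{\rho\delta^2}{2\lambda}g_{J_S},\qquad\Delta D=\rho\delta^2\sigma^2_{J_S}.$$

*Smallest eigenvalue.* Choose $\rho'\in(\rho_2,\alpha)$. Then $J\succeq c\Pi$ for a Haar projector $\Pi$ of rank $\lceil\rho'n\rceil$. For a fixed unit vector $\theta$, (13) with $\tau=n/\varepsilon^2$ gives $\Pr(\|\Pi\theta\|\le2\varepsilon)\le C^n\varepsilon^{\rho'n}$. The unit vectors with at most $\rho_2n$ nonzero entries have an $\varepsilon$-net of size at most $2^n(3/\varepsilon)^{\rho_2n}$.

Taking $\varepsilon$ small, we find $c_1>0$ such that, with probability tending to one, $J_S\succeq c_1I$ for all the supports considered. Let $K_S$ be $J_S$ with its eigenvalues below $c_1$ raised to $c_1$. It suffices to treat $K_S$.

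*A fixed support.* For deterministic $S$, the matrix $K_S$ is orthogonally invariant. Its limiting spectrum is the free compression of $\mathrm F_J$, with R-transform $w\mapsto\mathrm R(\rho w)$ [17]. This relation extends analytically up to the solution of (19). The identities of Section II, applied to this law at $s=0$, give
$$m_1=\frac\omega\rho=\frac\xi\lambda,\qquad m_1G=\Gamma,\qquad\frac{m_1^2}{m_2}=1-\frac{\omega^2\mathrm R'(-\omega)}\rho.$$
Thus the means $\mathsf Eg_{K_S}$ and $\mathsf Eg_{K_S\pm sI}$ obey the first chain of (11) and the bounds (12) with these values. This holds along every sequence of converging densities. The values are continuous in $\rho$, so it holds uniformly on $[\rho_1,\rho_2]$.

*All supports.* Fix $s$ with $|s|<c_1/2$, and let $K=K_S+sI$. Lemma 1 with $\ell=1$ gives $\|\Sigma_K\|\le C\sqrt{n\log n}$. Hence
$$\|\Sigma_K\|_F^2\le\|\Sigma_K\|\operatorname{tr}\Sigma_K\le Cn^{3/2}\sqrt{\log n}.$$
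The map $U\mapsto K_S$ is $2C_0$-Lipschitz in the Frobenius norm. By (6), $U\mapsto g_K$ is therefore $Cn^{-1/4}(\log n)^{1/4}$-Lipschitz.

Changing the sign of one eigenvector, we may take $U$ Haar on $SO(n)$. There, an $\mathcal L$-Lipschitz function deviates from its mean by $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2/\mathcal L^2}$ [16, Ch. 5]. Consequently,
$$\Pr\big(|g_K-\mathsf Eg_K|>\varepsilon\big)\le2\exp\big(-c\varepsilon^2n^{3/2}/\sqrt{\log n}\big).$$
This survives a union bound over all $2^n$ supports. The first chain of (11) and the bounds (12) thus hold for every $K_S$. Finally, (6) converts (12) into the bounds on $\sigma^2_{K_S}$, as in Proposition 2. ∎

For an i.i.d. Gaussian matrix with entry variance $1/k$, we have $\mathrm R(w)=1/(1-\mathsf rw)$. The gain is then
$$\Gamma=e^{-1}(1-\mathsf r\rho)^{-1/(\mathsf r\rho)}.$$
It diverges as the size of the support approaches the number of measurements.

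### C. I.I.D. and Projector Matrices

We return to the linear scheme, with $\mathsf r>1$ and $A$ either i.i.d. Gaussian or a random projector, normalized as in [1]. In both cases $\alpha=1/\mathsf r$. Let $c_A$ be the geometric mean of the nonzero limiting spectrum. Then (17) becomes
$$\Delta D\sim\frac{\delta^2}{2\pi e}\Big(1-\frac1{\mathsf r}\Big)\Big(\frac{c_A}\lambda\Big)^{1/\mathsf r},\qquad c_{\rm proj}=\mathsf r,\qquad c_{\rm iid}=\frac{\mathsf r}e\Big(\frac{\mathsf r}{\mathsf r-1}\Big)^{\mathsf r-1}.$$
This has three consequences.

1. **RS fails by an unbounded factor.** Since $m_2\le m_1/\lambda$, we have $\Delta D^{\rm RS}\le\delta^2\mathsf r/(12(\mathsf r-1))$ for all $\lambda$. The true excess diverges as $\lambda\downarrow0$. Entrywise rounding of $\hat x$, by comparison, costs only $\delta^2/12$.

2. **The ranking of the ensembles reverses.** For $\lambda_0>0$ and small $\lambda$, RS favors the projector. Its noise term tends to $\lambda_0/\mathsf r^2$, against $\lambda_0/(\mathsf r(\mathsf r-1))$ for the i.i.d. matrix, and the other terms have equal limits. However, $c_{\rm iid}<c_{\rm proj}$. For any fixed $\delta$, the i.i.d. matrix therefore has the smaller true MSE at all sufficiently small $\lambda$.

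3. **Optimal tuning does not remove the effect.** Let $\lambda_0=0$ and $\mathsf Ex^2>0$. The MSE of $\hat x$ exceeds its infimum over $\lambda$ by a term of order $\min\{\lambda^2,1\}$. By (2), $\Delta D$ is of order $\delta^2(1+\lambda^{-1/\mathsf r})$, uniformly in $\lambda$. As $\delta\downarrow0$, the best tuning thus leaves an excess of order $\delta^{4\mathsf r/(2\mathsf r+1)}$, whereas RS predicts order $\delta^2$.
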